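# Nearly tight iteration bounds for inertial stochastic Bregman ADMMs on the graph-guided fused LASSO with sigmoid loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Lan and Jiang stated an $O(1/K)$ rate for the squared stationarity residual of an inertial stochastic Bregman ADMM, and tested the method on the graph-guided fused LASSO with sigmoid loss. We determine how far this rate can be improved on that model. We assume that the data have norm at most one, that the graph matrix has full row rank and fixed spectral bounds, that the algorithmic parameters satisfy an explicit inequality, and that the gradient errors are at most a small multiple of the target residual $\varepsilon$. For every fixed, sufficiently small ridge parameter $\gamma_2$, the worst-case number of iterations is $\varepsilon^{-1}(\ln(1/\varepsilon))^{\Theta(1/\gamma_2)}$. The worst case is taken over all such graphs, dimensions, data sets, and starting points with objective value at most one. With exact gradients, the squared residual therefore has worst-case rate $K^{-2}(\ln K)^{\Theta(1/\gamma_2)}$. Once $1/\gamma_2$ exceeds a constant multiple of $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, the worst case becomes $\varepsilon^{-2+o(1)}$, so the exponent in $O(1/K)$ cannot be improved.

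**Keywords:** iteration complexity; lower bound; nonconvex ADMM; sigmoid loss; graph-guided fused LASSO; near-critical values

**Mathematics Subject Classification:** 90C26, 90C60, 65K05, 14P10

## 1. Introduction

A standard test problem for nonconvex stochastic versions of the alternating direction method of multipliers (ADMM) combines the sigmoid loss with a graph-guided fusion penalty [1–3]. Given samples $a_i\in\mathbb R^d$, labels $b_i\in\{-1,1\}$ and a graph matrix $A$, it reads

$$
\min_x\ F(x):=f(x)+\gamma_1\|Ax\|_1,\qquad f(x):=\ell(x)+\frac{\gamma_2}{2}\|x\|^2,\qquad \ell(x):=\frac1n\sum_{i=1}^n\frac1{1+\exp(b_ia_i^\top x)}. \tag{1.1}
$$

Motivated by (1.1), Yang, Lan and Jiang [1] introduced inertial stochastic Bregman inexact ADMMs (ISBI-ADMMs). They stated an $O(1/K)$ bound for the squared residual after $K$ iterations and described it as optimal. This corresponds to $O(\varepsilon^{-2})$ iterations for a residual of norm $\varepsilon$.

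For general objectives with Lipschitz gradient, $\varepsilon^{-2}$ is indeed optimal [4]. Even when higher derivatives are bounded, deterministic first-order methods need $\Omega(\varepsilon^{-8/5})$ iterations in high dimension [5]. The hard functions in those papers are not instances of (1.1).

Faster rates are known for individual problems. The gradient method attains a gradient norm $o(1/K)$ on definable functions with bounded trajectories [6], and local convergence of nonconvex ADMM is studied in [7]. Such results involve constants or neighborhoods that depend on the instance. Uniform guarantees for sigmoid-type losses have been obtained under statistical assumptions on the data [8]. This leaves the question of the worst-case rate on (1.1) itself, for arbitrary data of arbitrary size.

Write $\Lambda=\ln(1/\varepsilon)$, and let $\mathcal K(\varepsilon,\gamma_2)$ be the worst-case iteration count under Assumption 1 below, with gradient errors at most a small multiple of $\varepsilon$. For all sufficiently small $\varepsilon$ and $\gamma_2$, we prove

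$$
\frac{c_1}{\varepsilon}\min\Big\{\Lambda^{c/\gamma_2},\ \frac{e^{-C\Lambda^{3/4}}}{\varepsilon}\Big\}\ \le\ \mathcal K(\varepsilon,\gamma_2)\ \le\ \frac{C_1}{\varepsilon}\min\Big\{\Lambda^{C/\gamma_2},\ \frac1\varepsilon\Big\}. \tag{1.2}
$$

Here $c,C$ are absolute constants, and $c_1,C_1$ do not depend on $n$, $d$, $\gamma_2$ or the data. The contributions are as follows.

(i) For fixed $\gamma_2$, the unmodified iteration needs only $\varepsilon^{-1}$ steps up to logarithms, uniformly in the dimension and the sample size (Theorem 1).

(ii) We construct data sets showing that both the factor $\varepsilon^{-1}$ and a logarithmic power of order $1/\gamma_2$ are necessary (Theorem 2). The data lie in $\ker A$, and the starting point is part of the example.

(iii) The transition between $\varepsilon^{-1-o(1)}$ and $\varepsilon^{-2+o(1)}$ occurs at $1/\gamma_2\asymp\Lambda/\ln\Lambda$ (Corollary 2).

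(iv) For fixed $\gamma_2$, the SARAH estimator [9] with step-dependent batch sizes needs $\varepsilon^{-2}$ component gradients up to logarithms, with constant probability and independently of $n$ (Corollary 1). The general $n$-independent bound is $\varepsilon^{-3}$ [2], which is optimal over mean-squared smooth problems [10].

Several tools come from earlier work. The control of near-critical values by polynomial approximation is due to Yomdin [11], and their relation to the length of descent trajectories is developed in [12, 13]. Our potential function adapts the analysis of over-relaxed multiplier steps in [14]. The winding valley in Section 5 is a complex analogue of Nesterov's Chebyshev–Rosenbrock function, whose effect on descent methods was analyzed by Jarre [15]. Approximating monomials by differences of an activation function is classical [16], and step-dependent sample sizes appear in [17].

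To our knowledge, the new ingredients are a reduction of (1.1) to a bounded number of analytic problems in $O(1/\gamma_2)$ variables, and a realization of the valley in a matching number of variables by normalized data.

Section 2 collects preliminaries, and Section 3 presents the algorithm. Section 4 proves the upper bound, Section 5 constructs the example, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean unless indicated otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put

$$
S(t)=\frac1{1+e^t},\qquad T(t)=\frac12-S(t)=\frac12\tanh\frac t2,\qquad g(y)=\gamma_1\|y\|_1 .
$$

We absorb the labels into the samples, so that $\ell(x)=\frac1n\sum_iS(a_i^\top x)$. On $\mathbb R$ we have $|S'|\le1/4$ and $|S''|\le1/10$. On the strip $|\operatorname{Im}t|\le2$, the function $S$ is holomorphic, and $S,S',S''$ are bounded by an absolute constant $C_0\ge1$.

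**Definition 1.** For $w=(x,y,\lambda)$, let

$$
R(w)=\max\{\|\nabla f(x)-A^\top\lambda\|,\ \operatorname{dist}(-\lambda,\partial g(y)),\ \|Ax-y\|\}.
$$

We call $w$ *$\varepsilon$-stationary* if $R(w)\le\varepsilon$.

Definition 3 of [1] uses the squares of these three residuals.

**Lemma 1.** ([18, 12]) *Let $M\subset\mathbb R^N$, $N\ge2$, be a nonsingular algebraic hypersurface defined by a polynomial of degree at most $k\ge2$, and suppose that $M$ lies in a ball of radius $\rho$. Then $M$ has at most $k(2k-1)^{N-1}$ connected components. Each has geodesic diameter at most*

$$
4\sqrt\pi\,\rho\,\frac{\Gamma((N+1)/2)}{\Gamma(N/2)}\,k(4k-5)^{N-2}.
$$

**Lemma 2.** *Let $P$ be a polynomial of degree at most $D\ge2$ on $\mathbb R^m$, $m\ge1$, and let $r>0$. The set $\{P(u):\|u\|\le1,\ \|\nabla P(u)\|\le r\}$ can be covered by $D^{Cm}$ intervals of length $r$.*

*Proof.* Choose a regular value $\kappa\in(2,3)$ of the polynomial

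$$
(u,t)\mapsto t^2+\|u\|^2+r^{-2}\|\nabla P(u)\|^2,
$$

and let $M$ be the corresponding level set. Every admissible $u$ is the projection of a point of $M$. Moreover, $M$ lies in the ball of radius $\sqrt3$, and $\|\nabla P\|\le\sqrt3\,r$ on $M$. The oscillation of $P$ on a component is therefore at most $\sqrt3\,r$ times its geodesic diameter. Apply Lemma 1 with $N=m+1$ and $k=2D$. □

Let $\mathcal S(B)$ be the class of functions $x\mapsto\int T(a^\top x)\,d\pi(a)$, where $\pi$ is a signed measure on the closed unit ball with total variation at most $B$.

**Lemma 3.** *Let $Q$ be an odd polynomial of degree at most $k$ on $\mathbb R^N$ whose coefficients have absolute sum at most $E\ge1$, and let $0<\delta\le1$. There is $\widetilde Q\in\mathcal S(B)$ with*

$$
|\widetilde Q-Q|\le\delta\ \text{ on }[-3,3]^N,\qquad \ln B\le C\big(k^3+k\ln(E/\delta)\big).
$$

*If $Q$ and a set $\Omega\subset[-3,3]^N$ are invariant under a compact group of orthogonal maps, then $\widetilde Q$ can be chosen invariant, with the error bound holding on $\Omega$.*

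*Proof.* Consider a monomial $x_{j_1}\cdots x_{j_l}$ with $l\le k$ odd. For $0<h\le1/k$,

$$
\sum_{I\subset\{1,\dots,l\}}(-1)^{l-|I|}\,T\Big(h\sum_{i\in I}x_{j_i}\Big)
=h^l x_{j_1}\cdots x_{j_l}\int_{[0,1]^l}T^{(l)}\Big(h\sum_it_ix_{j_i}\Big)dt .
$$

The left side belongs to $\mathcal S(2^l)$. The odd derivatives of $\tanh$ at zero are nonzero integers, so $|T^{(l)}(0)|\ge2^{-l-1}$. Cauchy's estimate gives $|T^{(l+1)}|\le C(l+1)!$ on $\mathbb R$.

Dividing by $h^lT^{(l)}(0)$ thus gives an element of $\mathcal S(2(4/h)^k)$ that approximates the monomial within $h(Ck)^{k+2}$ on the cube. Take $h=(\delta/E)(Ck)^{-k-2}$ and sum over the monomials. For the last assertion, average over the group. □

## 3. Presentation of the ISBI-ADMMs

Introduce the constraint $Ax=y$ and the augmented Lagrangian

$$
L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax-y\rangle+\frac\beta2\|Ax-y\|^2 .
$$

Write $D_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$. For (1.1), the method of [1] takes the following form.

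**Algorithm 1.** For $k=1,2,\dots$, compute

$$
\begin{aligned}
\bar x^k&=x^k+\theta(x^k-\bar x^{k-1}),\\
y^{k+1}&=\arg\min_y\ L_\beta(\bar x^k,y,\lambda^k)+D_{\psi_1}(y,y^k),\\
x^{k+1}&=\arg\min_x\ \langle\nabla f(x^k)+e^k-A^\top\lambda^k,x\rangle+\tfrac\beta2\|Ax-y^{k+1}\|^2+D_{\psi_2}(x,x^k),\\
\lambda^{k+1}&=\lambda^k-s\beta(Ax^{k+1}-y^{k+1}).
\end{aligned}
$$

The vector $e^k$ collects the error of the gradient estimator and the residual of an inexact solution of the $x$-subproblem. We write $w^k=(x^k,y^k,\lambda^k)$.

**Assumption 1.**

(a) $\|a_i\|\le1$ for all $i$, $\gamma_1>0$, $0<\gamma_2\le1/2$, and $\sigma_AI\preceq AA^\top\preceq P_AI$ with $\sigma_A>0$.

(b) Each $\psi_i$ is $\delta_i$-strongly convex with $L_i$-Lipschitz gradient, where $\delta_1=0$ is allowed. Further, $\beta>0$, $s\in(0,2)$, $\theta\in[0,1)$, and

$$
\delta_2>\frac12+\frac{10(2L_2+1)^2}{(1-|1-s|)^2\beta\sigma_A}+\frac{\theta^2\beta^2P_A}{(1-\theta)^2(\delta_1+\beta/2)} . \tag{3.1}
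$$

(c) $F(x^1)\le1$, $\bar x^0=x^1$, $y^1=Ax^1$ and $\lambda^1=0$.

**Remark 1.** Full row rank of $A$ is the range condition of [1] for the constraint $Ax=y$. The parameter condition (4.8) in [1] requires a positive quantity to be negative, so we use (3.1) instead and prove the descent property directly. Condition (3.1) can be met for every $s\in(0,2)$ and $\theta\in[0,1)$: take $\delta_2=L_2=1$, then $\beta$ large, then $\delta_1$ large. Condition (c) allows $x^1=0$.

We fix the parameter list

$$
\Pi=(\gamma_1,\sigma_A,P_A,s,\theta,\beta,\delta_1,\delta_2,L_1,L_2).
$$

The symbol $\lesssim$ hides constants depending only on $\Pi$, and never on $n$, $d$ or $\gamma_2$. In proofs we write $\gamma=\gamma_2$. By (a), $\nabla f$ is $1$-Lipschitz.

## 4. Convergence analysis

### 4.1. A potential function

Set

$$
X_k=\|x^{k+1}-x^k\|,\quad Y_k=\|y^{k+1}-y^k\|,\quad q_k=\|\bar x^k-x^k\|,\quad H_k=\|A^\top\lambda^k-\nabla f(x^k)\|,
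$$

and $\Delta_k^2=X_k^2+Y_k^2+q_k^2+H_k^2$. Let $r^k=Ax^k-y^k$ and $\hat x^k=x^k-A^\top(AA^\top)^{-1}r^k$, so that $A\hat x^k=y^k$.

**Lemma 4.** *Under Assumption 1, there are $\omega_1,\omega_2,\nu>0$, depending only on $\Pi$, such that $\Phi_k=L_\beta(w^k)+\omega_1q_k^2+\omega_2H_k^2$ satisfies:*

(i) $\Phi_{k+1}\le\Phi_k-2\nu\Delta_k^2+\|e^k\|^2/\nu$;

(ii) $R(w^{k+1})+q_{k+1}\lesssim\Delta_k+\|e^k\|$ *and* $\Delta_k\lesssim R(w^k)+q_k+\|e^k\|$;

(iii) $\operatorname{dist}(0,\partial F(\hat x^k))\lesssim R(w^k)$ *and* $0\le\Phi_k-F(\hat x^k)\lesssim R(w^k)^2+q_k^2$.

*Proof.* Put $\vartheta=|1-s|$, $\hat\delta=\delta_1+\beta/2$ and $Z_k=(2L_2+1)X_k+2\|e^k\|$. The optimality condition for $x^{k+1}$ gives

$$
A^\top(\lambda^{k+1}-\lambda^k)=s\big[\nabla f(x^k)-A^\top\lambda^k+e^k+\nabla\psi_2(x^{k+1})-\nabla\psi_2(x^k)\big].
$$

Together with the inertial update, this yields

$$
\|\lambda^{k+1}-\lambda^k\|\le\frac{s(H_k+Z_k)}{\sqrt{\sigma_A}},\qquad H_{k+1}\le\vartheta H_k+Z_k,\qquad q_{k+1}\le\theta(q_k+X_k). \tag{4.1}
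$$

(i) By strong convexity, the $y$-update lowers $L_\beta(\bar x^k,\cdot,\lambda^k)$ by at least $\hat\delta Y_k^2$. Replacing $\bar x^k$ by $x^k$ changes this decrease by at most

$$
\beta\sqrt{P_A}\,q_kY_k\le\frac{\hat\delta}2Y_k^2+\frac{\beta^2P_A}{2\hat\delta}q_k^2 .
$$

The $x$-update changes $L_\beta$ by at most $-(\delta_2-\frac12)X_k^2+\|e^k\|X_k$. The multiplier update adds

$$
\frac{\|\lambda^{k+1}-\lambda^k\|^2}{s\beta}\le\frac{2s(H_k^2+Z_k^2)}{\beta\sigma_A}.
$$

By (4.1) and convexity of the square,

$$
H_{k+1}^2\le\vartheta H_k^2+\frac{Z_k^2}{1-\vartheta},\qquad q_{k+1}^2\le\theta q_k^2+\frac{\theta^2X_k^2}{1-\theta}.
$$

Choose $\omega_1=\beta^2P_A/((1-\theta)\hat\delta)$ and $\omega_2=3s/((1-\vartheta)\beta\sigma_A)$. Adding the estimates gives

$$
\begin{aligned}
\Phi_{k+1}-\Phi_k\le{}&-\Big(\delta_2-\frac12-\frac{\theta^2\beta^2P_A}{(1-\theta)^2\hat\delta}\Big)X_k^2+\frac{10Z_k^2}{(1-\vartheta)^2\beta\sigma_A}+\|e^k\|X_k\\
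&-\frac{\hat\delta}2Y_k^2-\frac{\beta^2P_A}{2\hat\delta}q_k^2-\frac{s}{\beta\sigma_A}H_k^2 .
\end{aligned}
$$

Since (3.1) is strict, Young's inequality proves (i).

(ii) The first estimate follows from (4.1), the identity $s\beta r^{k+1}=\lambda^k-\lambda^{k+1}$, and the inclusion

$$
-\lambda^k+\beta(A\bar x^k-y^{k+1})-\nabla\psi_1(y^{k+1})+\nabla\psi_1(y^k)\in\partial g(y^{k+1}).
$$

For the second, the $y$-subproblem is $\beta$-strongly convex and has a subgradient of norm $\lesssim R(w^k)+q_k$ at $y^k$. This bounds $Y_k$. The $x$-subproblem is $\delta_2$-strongly convex, and its gradient at $x^k$ has norm $\lesssim R(w^k)+Y_k+\|e^k\|$. This bounds $X_k$.

(iii) The first claim follows from $A\hat x^k=y^k$ and $\|\hat x^k-x^k\|\le\|r^k\|/\sqrt{\sigma_A}$. Expanding $f(\hat x^k)$ at $x^k$ gives

$$
\Big|L_\beta(w^k)-F(\hat x^k)-\frac\beta2\|r^k\|^2\Big|\le\frac{H_k\|r^k\|}{\sqrt{\sigma_A}}+\frac{\|r^k\|^2}{2\sigma_A}\le\frac\beta2\|r^k\|^2+\frac{H_k^2}{\beta\sigma_A}.
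$$

The last step uses $\beta\sigma_A\ge2$, which follows from (3.1) and $\delta_2\le L_2$. Since $\omega_2\ge3/(\beta\sigma_A)$, the second claim follows. □

By (i) and (ii), we can fix $\tau\in(0,1]$, depending only on $\Pi$, such that

$$
\|e^k\|\le\tau\varepsilon\ \text{ and }\ R(w^{k+1})>\varepsilon
\quad\Longrightarrow\quad
\varepsilon\lesssim\Delta_k\ \text{ and }\ \Phi_{k+1}\le\Phi_k-\nu\Delta_k^2 . \tag{4.2}
$$

### 4.2. Near-critical values of the model

Let $\mathcal Z(r)=\{x:\operatorname{dist}(0,\partial F(x))\le r\}$ and $r_0=\min\{1/4,\gamma_1\sqrt{\sigma_A}/8\}$. We first bound the number of relevant fusion patterns independently of the size of the graph.

**Lemma 5.** *Under Assumption 1(a), the vector $\operatorname{sign}(Ax)$ takes at most $N_0$ values on $\mathcal Z(r_0)$, where $N_0$ depends only on $\gamma_1$ and $\sigma_A$.*

*Proof.* For $x\in\mathcal Z(r_0)$, write

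$$
\gamma x+A^\top\mu=\xi-\nabla\ell(x),\qquad\mu\in\partial g(Ax),\quad\|\xi\|\le r_0 .
$$

Take the inner product with $x$ and use $\langle\mu,Ax\rangle\ge0$ and $\|\nabla\ell\|\le1/4$. We obtain

$$
\gamma\|x\|\le\tfrac12,\qquad\|A^\top\mu\|\le1 . \tag{4.3}
$$

For a second such triple $(x',\mu',\xi')$, monotonicity gives $\langle x-x',A^\top(\mu-\mu')\rangle\ge0$. Hence

$$
\sqrt{\sigma_A}\,\|\mu-\mu'\|\le\|\nabla\ell(x)-\nabla\ell(x')\|+2r_0 . \tag{4.4}
$$

The matrix $\Sigma=\frac1n\sum_ia_ia_i^\top$ has trace at most one, so at most $r_0^{-2}$ of its eigenvalues exceed $r_0^2$. Also, $|\langle\nabla\ell(x),v\rangle|\le\frac14\|\Sigma^{1/2}v\|$ for every $v$. Thus the range of $\nabla\ell$ lies within $r_0/4$ of a ball of radius $1/4$ and dimension at most $r_0^{-2}$. It can therefore be covered by balls of radius $r_0$ whose number depends only on $r_0$.

Among the points of $\mathcal Z(r_0)$ with $\nabla\ell(x)$ in one such ball, fix a reference point with multiplier $\mu'$. By (4.4), each of these points has $\|\mu-\mu'\|\le\gamma_1/2$. If $(Ax)_j\ne0$, then $|\mu_j|=\gamma_1$, so $|\mu'_j|\ge\gamma_1/2$. By (4.3), at most $4/(\gamma_1^2\sigma_A)$ indices have this property. Each ball therefore contributes at most $3^{4/(\gamma_1^2\sigma_A)}$ patterns. □

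**Lemma 6.** *Under Assumption 1(a), for $0<r\le r_0$ the set $F(\mathcal Z(r))$ can be covered by*

$$
N_0\big(\gamma_2^{-1}\ln(1/r)\big)^{C/\gamma_2}
$$

*intervals of length $r$.*

*Proof.* *Step 1: restriction to one pattern.* Fix a pattern $\varsigma$ that occurs on $\mathcal Z(r)$. Let $W=\{x:(Ax)_j=0\text{ whenever }\varsigma_j=0\}$, and let $P_W$ be the orthogonal projection onto $W$. On $W$, define

$$
\Psi(x)=\ell(x)+\frac\gamma2\|x\|^2+\langle p,x\rangle,\qquad p=\gamma_1P_WA^\top\varsigma .
$$

If $x\in\mathcal Z(r)$ has pattern $\varsigma$ and multiplier $\mu$, then $p=P_WA^\top\mu$. Consequently, by (4.3),

$$
F(x)=\Psi(x),\qquad\|\nabla\Psi(x)\|\le r,\qquad\|x\|\le1/\gamma,\qquad\|p\|\le1 .
$$

From now on we work in $W$ and replace $a_i$ by $P_Wa_i$.

*Step 2: reduction to $O(1/\gamma)$ variables.* Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue greater than $\gamma/(2C_0)$, and let $V$ be its orthogonal complement in $W$. Then $m:=\dim U\le2C_0/\gamma$. For complex $x$ with $\|\operatorname{Im}x\|\le2$ and complex $\xi,\zeta$, the Cauchy–Schwarz inequality gives

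$$
|\zeta^\top\nabla^2\ell(x)\xi|\le C_0\|\Sigma^{1/2}\xi\|\,\|\Sigma^{1/2}\zeta\|. \tag{4.5}
$$

Put $\rho=\frac14\sqrt{\gamma/(2C_0)}$. For $u,v$ in the complexifications of $U,V$ with $\|\operatorname{Im}u\|<4\rho$ and $\|\operatorname{Im}v\|\le1$, define

$$
\Theta_u(v)=-\gamma^{-1}P_V\big(\nabla\ell(u+v)+p\big).
$$

By (4.5), this map is $\frac12$-Lipschitz in $v$ and $\frac1{8\rho}$-Lipschitz in $u$. It is real at real arguments, so $\|\operatorname{Im}\Theta_u(v)\|\le1$. Hence $\Theta_u$ has a unique fixed point $v(u)$. As a locally uniform limit of holomorphic iterates, $v(u)$ is holomorphic, and it is real for real $u$.

Let $\varphi(u)=\Psi(u+v(u))$, using the holomorphic extension of $\Psi$. Since $P_V\nabla\Psi(u+v(u))=0$,

$$
\nabla\varphi(u)=P_U\big(\nabla\ell(u+v(u))+p\big)+\gamma u .
$$

Thus $\|\nabla\varphi\|\le C$ on every complex ball of radius $4\rho$ with real center of norm at most $1/\gamma$.

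For a point $x=u+v$ from Step 1, we have $\gamma\|v-\Theta_u(v)\|\le r$, and hence $\|v-v(u)\|\le2r/\gamma$. Since $\nabla\Psi$ is $1$-Lipschitz and $\Psi$ is convex in $v$,

$$
\|\nabla\varphi(u)\|\le3r/\gamma,\qquad0\le\Psi(x)-\varphi(u)\le2r^2/\gamma . \tag{4.6}
$$

*Step 3: polynomial approximation.* If $m=0$, then (4.6) already suffices. Otherwise, cover $\{u\in U:\|u\|\le1/\gamma\}$ by $(C/\gamma)^{2m}$ balls of radius $\rho$ centered in that set.

Apply Cauchy's estimates on complex lines through each center. They show that the Taylor polynomial $P$ of degree $D=\lceil C\ln(1/r)\rceil$ approximates both $\varphi$ and $\nabla\varphi$ within $r$ on the ball. By (4.6), the relevant points satisfy $\|\nabla P(u)\|\le4r/\gamma$ and $|F(x)-P(u)|\le2r/\gamma$.

Rescale the ball to the unit ball and apply Lemma 2. The corresponding values of $F$ are covered by $(C/\gamma)D^{Cm}$ intervals of length $r$. Multiplying by the numbers of balls and patterns completes the proof. □

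### 4.3. The upper bound

**Theorem 1.** *Let Assumption 1 hold. There are an absolute constant $C$ and constants $C_1,\varepsilon_0>0$, depending only on $\Pi$, with the following property. For $0<\varepsilon\le\varepsilon_0$, put*

$$
\mathcal L=C_1\min\{\Lambda^{C/\gamma_2},\varepsilon^{-1}\},\qquad\Lambda=\ln(1/\varepsilon).
$$

*If $\|e^k\|\le\tau\varepsilon$ for $k<K$ and $R(w^k)>\varepsilon$ for $k\le K$, then*

$$
K\le\mathcal L/\varepsilon,\qquad\sum_{k<K}\|x^{k+1}-x^k\|\le\mathcal L .
$$

*Proof.* By (4.2), $\varepsilon\lesssim\Delta_k$ for $k<K$. It therefore suffices to prove

$$
\sum_{k<K}\Delta_k\lesssim\min\{\Lambda^{C/\gamma},\varepsilon^{-1}\}. \tag{4.7}
$$

Assumption 1(c) gives $H_1\le\frac14+\sqrt{2\gamma}$, so $\Phi_1\lesssim1$. Since $\Phi_K\ge F(\hat x^K)\ge0$, (4.2) yields $\sum_{k<K}\Delta_k^2\lesssim1$. This proves the bound $\varepsilon^{-1}$ in (4.7), which is the smaller one when $1/\gamma>\Lambda$.

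Now suppose that $1/\gamma\le\Lambda$. By Lemma 4(ii) and (iii), there is $C_2\ge1$, depending only on $\Pi$, such that

$$
\hat x^{k+1}\in\mathcal Z(C_2\Delta_k),\qquad|\Phi_{k+1}-F(\hat x^{k+1})|\le C_2\Delta_k^2\qquad(k<K).
$$

The indices with $\Delta_k>r_0/(2C_2)$ contribute $\lesssim1$ to (4.7). Divide the remaining indices into $\lesssim\Lambda$ dyadic classes $r/2<\Delta_k\le r$, with $C_2r\le r_0$ and $\varepsilon\lesssim r$.

In one class, Lemma 6 places the values $\Phi_{k+1}$ in at most $N_0(2\Lambda^2)^{C/\gamma}$ intervals of length $\lesssim r$. By (4.2), any two of these values differ by at least $\nu r^2/4$. Each interval therefore contains $\lesssim1/r$ of them, and the class contributes $\lesssim(2\Lambda^2)^{C/\gamma}$ to (4.7). Summing over the classes and enlarging $C$ proves the claim. □

The bound on the length of the trajectory also controls the variance of a recursive gradient estimator. Write $\ell_i(x)=S(a_i^\top x)$, and let $\mathcal I_k$ consist of $M_k$ fresh, independent, uniform indices. The SARAH estimator of $\nabla f(x^k)$ is $v^k+\gamma_2x^k$, where

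$$
v^1=\frac1{M_1}\sum_{i\in\mathcal I_1}\nabla\ell_i(x^1),\qquad v^k=v^{k-1}+\frac1{M_k}\sum_{i\in\mathcal I_k}\big(\nabla\ell_i(x^k)-\nabla\ell_i(x^{k-1})\big).
$$

**Corollary 1.** *Let Assumption 1 hold, $\varepsilon\le\varepsilon_0$ and $\delta\in(0,1)$. Run Algorithm 1 with exact subproblem solutions and the SARAH estimator, using*

$$
J=\frac2{\delta\tau^2\varepsilon^2},\qquad M_1=\lceil J\rceil,\qquad M_k=1+\lceil J\mathcal L\|x^k-x^{k-1}\|\rceil .
$$

*With probability at least $1-\delta$, an $\varepsilon$-stationary iterate is generated after $\lesssim\mathcal L^2/(\delta\varepsilon^2)$ component gradient evaluations.*

*Proof.* The errors $e^k=v^k-\nabla\ell(x^k)$ form a martingale. We have $\mathbb E\|e^1\|^2\le1/J$. For $k\ge2$, the $k$th increment has conditional second moment at most $X_{k-1}^2/M_k\le X_{k-1}/(J\mathcal L)$.

Define $\tilde e^k$ by retaining the $k$th increment only if $\sum_{j<k}X_j\le\mathcal L$. This condition is known before $\mathcal I_k$ is drawn, so $\tilde e^k$ is a martingale with second moment at most $2/J$. By Doob's inequality, $\sup_k\|\tilde e^k\|\le\tau\varepsilon$ with probability at least $1-\delta$.

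On this event, induction and Theorem 1 show that $e^k=\tilde e^k$ until the first $\varepsilon$-stationary iterate. Theorem 1 then bounds the number of evaluations by $M_1+4\mathcal L/\varepsilon+2J\mathcal L^2$. □

## 5. A slowly converging instance

The example has a narrow valley that winds many times around a torus. We work in $\mathbb R\times\mathbb C^m\cong\mathbb R^{2m+1}$ and write $x=(x_0,z_1,\dots,z_m)$. Let

$$
\Omega=\{1\le x_0\le3,\ |z_j|\le2\text{ for all }j\},\qquad\Omega'=\{|x_0-2|<\tfrac14,\ \big||z_j|-1\big|<\tfrac14\text{ for all }j\}.
$$

For an odd integer $D\ge3$, consider the circle action

$$
(x_0,z_1,\dots,z_m)\longmapsto(x_0,e^{it}z_1,e^{iDt}z_2,\dots,e^{iD^{m-1}t}z_m). \tag{5.1}
$$

### 5.1. Construction of the valley

**Lemma 7.** *There is an absolute $c_*\in(0,1)$ with the following property. If $m\ge2$ and $\gamma m\le c_*$, then there are a function $G$ and a number $\alpha\ge\exp(-C(D^3+D\ln m))$ such that:*

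(i) *$G$ is invariant under (5.1), $G-\frac\gamma2\|\cdot\|^2\in\mathcal S(1/2)$, and $G^*:=\min_\Omega G<0$;*

(ii) *every point of $\mathcal V:=\{x\in\Omega:G(x)\le G^*+\alpha\}$ lies in $\Omega'$ and satisfies*

$$
\operatorname{dist}(\arg z_{j+1}-D\arg z_j,\ 2\pi\mathbb Z)\le0.3\qquad(1\le j<m). \tag{5.2}
$$

*Proof.* On $[1,3]\times\{z\in\mathbb C:|z|\le2\}$, consider the odd polynomial

$$
p(x_0,z)=x_0^3-12x_0+x_0(|z|^2-1)^2 .
$$

Its minimum is $-16$, and $p\ge-16+1/6$ if $|x_0-2|\ge1/4$ or $\big||z|-1\big|\ge1/4$. Lemma 3 gives a rotation-invariant $\tilde p\in\mathcal S(B_0)$ within $1/48$ of $p$, where $B_0\ge1$ is absolute. Put $\kappa=1/(4B_0)$ and

$$
\phi(x_0,z)=\kappa\tilde p(x_0,z)+\frac\gamma2x_0^2+\frac{\gamma m}2|z|^2,\qquad G_0(x)=\frac1m\sum_{j=1}^m\phi(x_0,z_j).
$$

Then $G_0-\frac\gamma2\|\cdot\|^2\in\mathcal S(1/4)$. For $c_*$ small enough, $|\phi-\kappa p|\le\kappa/24$ on the above domain.

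Let $(x_0^*,\rho_*)$ minimize $\phi$ there, with $\rho_*\ge0$ real, and let $\phi^*$ be the minimum. Then $3/4<\rho_*<5/4$, $\phi^*\le-15\kappa$, and

$$
G_0\ge\phi^*\ \text{ on }\Omega,\qquad G_0\ge\phi^*+\frac\kappa{12m}\ \text{ on }\Omega\setminus\Omega' . \tag{5.3}
$$

Next, set $\zeta_j=z_j/\rho_*$ and

$$
Q(x)=x_0\sum_{j=1}^{m-1}|\zeta_{j+1}-\zeta_j^D|^2 .
$$

This polynomial is odd because $D$ is odd. It is invariant under (5.1), has degree $2D+1$, and its coefficients have absolute sum at most $mC^D$. Lemma 3 gives an invariant $\widetilde Q\in\mathcal S(B_1)$ within $1/100$ of $Q$ on $\Omega$, with $\ln B_1\le C(D^3+D\ln m)$. Define

$$
\alpha=\min\Big\{\frac1{400B_1},\frac\kappa{40m}\Big\},\qquad G=G_0+100\alpha\widetilde Q .
$$

Evaluating at $(x_0^*,\rho_*,\dots,\rho_*)$ gives $G^*\le\phi^*+\alpha<0$, and (i) follows.

For $x\in\mathcal V$, we have

$$
(G_0(x)-\phi^*)+100\alpha Q(x)\le3\alpha ,
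$$

and both terms on the left are nonnegative. By (5.3), $x\in\Omega'$. Moreover, $|\zeta_{j+1}-\zeta_j^D|^2\le0.03$ and $|\zeta_{j+1}|>0.6$. Thus $|\zeta_j^D/\zeta_{j+1}-1|<0.29$, which implies (5.2). □

### 5.2. The lower bound

**Theorem 2.** *There are absolute constants $c,C,\gamma_0>0$ and constants $c_1,\varepsilon_0>0$, depending only on $\Pi$, with the following property. Let $0<\gamma_2\le\gamma_0$ and $0<\varepsilon\le\varepsilon_0$. Let $A$ satisfy Assumption 1(a), with $\dim\ker A\ge C\min\{1/\gamma_2,\Lambda\}$.*

*Then there are a finite data set and a starting point satisfying Assumption 1(a) and (c) such that every run of Algorithm 1 satisfying Assumption 1(b) and $\|e^k\|\le\tau\varepsilon$ has $R(w^k)>\varepsilon$ for all*

$$
k<\frac{c_1}\varepsilon\min\Big\{\Lambda^{c/\gamma_2},\ \frac{e^{-C\Lambda^{3/4}}}\varepsilon\Big\}.
$$

The condition on $\ker A$ can always be met by adding isolated vertices to the graph. This leaves $AA^\top$ unchanged.

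*Proof.* *Step 1: parameters.* Set $\gamma_0=c_*/4$. For small $\varepsilon$, choose an odd $D\ge3$ with $\Lambda^{1/5}\le D\le\Lambda^{1/4}$. For $m\le\Lambda$, Lemma 7 gives $\alpha\ge e^{-C_3\Lambda^{3/4}}$, with $C_3$ absolute.

Let $m$ be the largest integer satisfying

$$
\gamma m\le c_*,\qquad D^{m-1}\le\varepsilon^{-1}e^{-(C_3+1)\Lambda^{3/4}} .
$$

For small $\varepsilon$, we have $2\le m\le\Lambda$. If $m+1$ violates the first inequality, then $m-1\ge c_*/(2\gamma)$. Otherwise it violates the second. In either case,

$$
D^{m-1}\ge\min\big\{\Lambda^{c_*/(10\gamma)},\ \varepsilon^{-1}e^{-(C_3+2)\Lambda^{3/4}}\big\}. \tag{5.4}
$$

Put $\eta=100\,\varepsilon D^{m-1}$. As $\varepsilon\to0$, both $\eta/\alpha$ and $D\sqrt\eta$ tend to zero, uniformly in $\gamma$.

*Step 2: the data.* Identify $\mathbb R\times\mathbb C^m$ isometrically with a subspace $E\subset\ker A$. On $E$, define

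$$
f_\infty(x)=\tfrac12+G(x)-\eta\,T(\operatorname{Im}z_1).
$$

By Lemma 7(i), $f_\infty-\frac12-\frac\gamma2\|\cdot\|^2\in\mathcal S(1)$. Since $T$ is odd, the signs of the representing measure can be absorbed by replacing $a$ with $-a$. Placing any unused mass at $a=0$, we obtain

$$
f_\infty(x)=\int S(a^\top x)\,d\pi(a)+\frac\gamma2\|x\|^2
$$

for a probability measure $\pi$ on the unit ball of $E$.

Empirical measures approximate $\pi$ weakly. The integrand and its gradient in $x$ are uniformly continuous on the compact sets involved. Hence there is a finite data set in that ball whose function $f$ satisfies

$$
|f-f_\infty|\le\varepsilon,\quad\|\nabla f-\nabla f_\infty\|\le\varepsilon,\quad\text{and therefore}\quad|f-\tfrac12-G|\le\eta\qquad\text{on }\Omega . \tag{5.5}
$$

Take $x^1$ to minimize $G$ on $\Omega$. By invariance, we may assume that its coordinate $z_1$ is positive real. This point lies in $\Omega'$, so $\nabla G(x^1)=0$. It follows that $F(x^1)\le1$ and $R(w^1)=H_1\le\eta$.

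*Step 3: the initial part of the valley is not stationary.* The generator of (5.1) is

$$
\Xi(x)=(0,iz_1,iDz_2,\dots,iD^{m-1}z_m),
$$

and $\|\Xi\|\le2D^{m-1}$ on $\Omega'$. Invariance gives $\langle\nabla G,\Xi\rangle=0$. If $x\in\Omega'$ and $|\arg z_1|\le\pi/3$, then

$$
|\langle\nabla f_\infty(x),\Xi(x)\rangle|=\eta\,T'(\operatorname{Im}z_1)\operatorname{Re}z_1\ge\eta\cdot\frac16\cdot\frac38 .
$$

By (5.5), such a point satisfies

$$
\|\nabla f(x)\|\ge\frac{\eta}{32D^{m-1}}-\varepsilon>\varepsilon . \tag{5.6}
$$

Let $u^k$ be the orthogonal projection of $x^k$ onto $E$. The data lie in $E$, and the range of $A^\top$ is orthogonal to $E$. Hence

$$
R(w^k)\ge\|\nabla f(u^k)\|,\qquad\Phi_k\ge F(\hat x^k)\ge f(u^k). \tag{5.7}
$$

*Step 4: the iterates stay in the valley.* Let $k_*$ be the first index with $R(w^{k_*})\le\varepsilon$. Apply (4.2) to all steps before the last, and Lemma 4(i) to the last. For $k\le k_*$ and small $\varepsilon$, this gives

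$$
\Phi_k+\nu\sum_{j<k}\Delta_j^2\le\Phi_1+\varepsilon^2/\nu\le\tfrac12+G^*+2\eta .
$$

If $u^k\in\Omega$, then (5.5) and (5.7) imply

$$
G(u^k)-G^*+\nu\sum_{j<k}\Delta_j^2\le3\eta\le\alpha . \tag{5.8}
$$

In particular, $u^k\in\mathcal V\subset\Omega'$.

If also $k<k_*$, then Lemma 4(ii) gives $\Delta_k\lesssim\Delta_{k-1}+\varepsilon\lesssim\sqrt\eta$ for $k\ge2$, and $\Delta_1\lesssim\eta$. The set $\Omega'$ is at distance $3/4$ from the complement of $\Omega$, so $u^{k+1}\in\Omega$. By induction, (5.8) holds for every $k\le k_*$.

*Step 5: counting the windings.* Lift the arguments of the complex coordinates of $u^k$ to real numbers $\theta_j^k$, with $\theta_1^1=0$ and $|\theta_j^{k+1}-\theta_j^k|\le2X_k$. In one step, $\theta_{j+1}^k-D\theta_j^k$ changes by $\lesssim D\sqrt\eta$, which is less than one for small $\varepsilon$. By (5.2), it therefore stays within $0.3$ of the same multiple of $2\pi$.

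The total changes $t_j=\theta_j^{k_*}-\theta_j^1$ thus satisfy $|t_{j+1}-Dt_j|\le0.6$. By (5.6) and (5.7), $|t_1|>\pi/3>1$. Consequently,

$$
|t_m|\ge D^{m-1}\Big(1-\frac{0.6}{D-1}\Big)\ge0.7\,D^{m-1}.
$$

The Cauchy–Schwarz inequality and (5.8) now give

$$
0.7\,D^{m-1}\le2\sum_{k<k_*}X_k\le2\sqrt{3k_*\eta/\nu}.
$$

Hence $k_*\gtrsim D^{2(m-1)}/\eta=D^{m-1}/(100\varepsilon)$, and (5.4) completes the proof. □

For fixed $\Pi$, define $\mathcal K(\varepsilon,\gamma_2)$ as the supremum of the first $\varepsilon$-stationary index over all instances, kernels and starting points satisfying Assumption 1, and all errors with $\|e^k\|\le\tau\varepsilon$.

**Corollary 2.** *For $\gamma_2\le\gamma_0$ and sufficiently small $\varepsilon$, the bounds (1.2) hold. In particular, with $\gamma_2\le\gamma_0$ throughout:*

(i) *For fixed $\gamma_2$ and $e^k=0$, the worst-case value of $\min_{k\le K}R(w^k)^2$ is $K^{-2}(\ln K)^{\Theta(1/\gamma_2)}$ as $K\to\infty$.*

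(ii) *If $1/\gamma_2=o(\Lambda/\ln\Lambda)$ as $\varepsilon\to0$, then $\mathcal K(\varepsilon,\gamma_2)=\varepsilon^{-1-o(1)}$.*

(iii) *If $1/\gamma_2\ge C\Lambda/\ln\Lambda$ for a sufficiently large absolute $C$, then $\mathcal K(\varepsilon,\gamma_2)=\varepsilon^{-2+o(1)}$.*

*Proof.* Theorems 1 and 2 give (1.2). For (i), apply them with $\varepsilon=K^{-1}(\ln K)^{a/\gamma_2}$, taking the absolute constant $a$ large for the upper bound and small for the lower bound. Parts (ii) and (iii) follow by comparing $\gamma_2^{-1}\ln\Lambda$ with $\Lambda$. □

**Remark 2.** For fixed $\gamma_2$, the instances in Theorem 2 can all be taken in the same dimension, with the same graph. Therefore no linear rate holds uniformly over the data sets, even in a fixed dimension. The constants in a linear rate derived from an error bound, such as Theorem 2 of [1], must depend on the data.

## 6. Conclusions

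Under Assumption 1, the ridge parameter determines the worst-case behavior of the ISBI-ADMMs on the sigmoid model (1.1). For a fixed small ridge parameter and exact gradients, the squared residual decreases like $K^{-2}$ up to a logarithmic power of order $1/\gamma_2$, and this order is necessary. When $1/\gamma_2$ is at least a sufficiently large multiple of $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, the exponent in $O(1/K)$ is tight. For very small ridge parameters, the improved bound consequently takes effect only at very high accuracy.

The constants $c$ and $C$ in (1.2) are not matched. The lower bound concerns Algorithm 1, places no limit on the number of samples, and uses a chosen starting point and a graph matrix with a large kernel. It remains open whether it also holds from $x^1=0$ or for connected graphs, and whether the upper bound extends to matrices without full row rank.
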